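\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{\textsf{Degeneracy of symmetric qubit codes from Hamming balls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codes in the symmetric subspace tolerate unusually strong depolarizing noise. Agarwal, Kalra, Lee, Leung, Schaeffer, Sinha and Smith (2026) found this numerically and accounted for it with a degeneracy theorem: when only typical Pauli errors are kept, the environment has exponentially smaller rank for symmetric inputs than for the maximally mixed input. Their proof estimates a sum of Schur polynomials by expanding determinants. We give a short proof that counts dimensions instead. The symmetric subspace of $n$ qubits is spanned by $n+1$ tensor powers, and an error of weight at most $t$ sends each of them into the span of a Hamming ball of radius $t$. This bounds the rank by linear algebra alone, and Schur's lemma then bounds the number of Schur basis Kraus operators that do not annihilate the subspace. The proof covers the $(1-3p,p,p,p)$ channel for every $0<p<1/4$ and every fixed typicality parameter $\delta>0$. When $3p+\delta\le 1/2$, it gives the exact exponent of the largest rank.
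\end{abstract}

\section{Introduction}

The quantum capacity of a channel measures how many qubits per use it can carry reliably. Unlike Shannon's capacity, it is not in general determined by an optimization over one use, since correlated inputs can have more coherent information than independent ones. For the qubit depolarizing channel this effect raises the \emph{threshold}, the noise level up to which the capacity is positive.

The usual explanation is \emph{degeneracy}. Coherent information is the entropy of the output minus the entropy of the environment. If many errors become linearly dependent on a code, then the environment is confined to a small subspace and its entropy is low. In this paper we give a short proof of the theorem of Agarwal et al.~\cite{AKL} that quantifies this effect for the symmetric subspace.

\subsection{Previous Work}

Shor and Smolin \cite{SS96} first used degenerate codes to beat the hashing threshold, and further gains followed in \cite{DSS98,SS07,FW08}. Bhalerao and Leditzky \cite{BL25} used permutation symmetry to evaluate coherent information at larger block lengths. Extending their method, Agarwal et al.~\cite{AKL} numerically found symmetric inputs with positive coherent information for the $(1-3p,p,p,p)$ channel at $p=0.064657$.

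The main theorem of \cite{AKL}, Theorem~5.4 there, concerns the set $T$ of strongly $\delta$-typical Pauli errors on $n$ qubits. Write $H_p$ for the Shannon entropy of $(1-3p,p,p,p)$. The theorem says that, for some $c>0$ and large $n$, the set $T$ lies in the span of a family of Schur basis Kraus operators of which only
\begin{equation}\label{eq:source}
O\bigl(n^2(1-2p)^n\,2^{n(H_p+c\delta)}\bigr)
\end{equation}
do not annihilate the symmetric subspace. It also says that, with the errors restricted to $T$, the rank of the environment is bounded by \eqref{eq:source} for symmetric inputs and is at least $2^{n(H_p+c\delta)}$ for the maximally mixed input.

The proof in \cite{AKL} has four stages. Central idempotents show that Kraus operators whose Young diagram has more than two rows annihilate the symmetric subspace (their Theorem~5.3). The probability of having at most two rows is then estimated for $p<0.2$, using Jacobi's bialternant formula, a limit in which three variables coincide, and the expansion of two $4\times4$ determinants. Equipartition converts this probability into a count. Finally, a calculation with the Stinespring dilation converts the count into a rank.

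Since then, Krohn-Grimberghe \cite{Kro26} has given a certified lower bound on the threshold. Ahmed et al.~\cite{ABL} have found the distribution of the output over spin sectors, identified a Gaussian limit, and reached $p\approx0.0676$. Baghali Khanian, Leung and Smith \cite{BLS26} have bounded the coherent information of all permutation invariant inputs. We know of no proof of the degeneracy theorem other than the original one.

\subsection{Our Results}

Let $B(n,t)=\sum_{0\le j\le t}\binom nj$ be the size of a binary Hamming ball, and put $t=(3p+\delta)n$. For $0<p<1/4$ and $\delta>0$, we show that the rank in question is at most $(n+1)B(n,t)$ and that the number of non-annihilating operators is at most $(n+1)^6B(n,t)$. Both bounds come from evaluating errors on tensor powers (Section~\ref{sec:count}). Comparing $B(n,t)$ with \eqref{eq:source} by the binomial theorem, we recover the whole of \cite[Theorem~5.4]{AKL} as Theorem~\ref{thm:main}. Their Theorem~5.3 comes out along the way as Corollary~\ref{cor:tworows}. No characters, Schur polynomials or probability estimates for Young diagrams are used, and the rank bound needs no representation theory.

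Appendix~\ref{app:sharp}, on which the proof does not depend, shows that the theorem fails for $1/4\le p<1/3$. It also shows that both of our bounds have the optimal exponent when $3p+\delta\le1/2$. For example, at $p=0.064657$ and as $\delta\to0$, the number of typical errors has exponent $1.017$, the bound \eqref{eq:source} has exponent $0.817$, and the true exponent is $0.710$. The threshold values in \cite{AKL} are numerical results, logically independent of the degeneracy theorem, and we do not rederive them.

The ingredients of the proof are known. The span of a Hamming ball around a tensor power is the space behind Renner's almost i.i.d.\ states \cite{Ren07}; see also \cite{VY16}. Reducing symmetric states to tensor powers at polynomial cost is the idea of postselection \cite{CKR09}, and \cite{AKL} already uses a basis of $n+1$ tensor powers in its numerics. Errors on permutation invariant codes were sorted by irreducible representations of $S_n$ in \cite{PR04,OB26}. Our two-row argument rests on the same equivariance as the one in \cite{AKL}. What we add is to keep track of the \emph{weight} of the error in that argument, so that it produces the count directly.

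\section{Background}

\subsection{Typical Errors and the Complementary Map}

Logarithms are to base $2$. A \emph{Pauli string} is a tensor product of $n$ matrices from $\{I,X,Y,Z\}$. Its \emph{type} $(w_I,w_X,w_Y,w_Z)$ records how often each matrix occurs, and its \emph{weight} is $n-w_I$. The strings form an orthonormal basis of the space $\cL$ of all $n$-qubit operators, with inner product $2^{-n}\Tr(A^\dagger A')$. For real $t\ge0$, let $\cL_t$ be the span of the strings of weight at most $t$.

Let $\cN$ be the depolarizing channel with probabilities $(1-3p,p,p,p)$, where $0<p<1/3$. Then $\cN^{\otimes n}$ applies a string $E$ of weight $j$ with probability $p_E=(1-3p)^{n-j}p^j>0$. We write
\[
H_p=-(1-3p)\log(1-3p)-3p\log p .
\]
The \emph{strongly $\delta$-typical set} $T=T^n_\delta$ consists of the strings whose type, divided by $n$, is within $\delta$ of $(1-3p,p,p,p)$ in each coordinate. Membership in $T$ depends only on the type, and each string in $T$ has weight at most $(3p+\delta)n$.

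Keeping only these errors gives the map $\cN_T(\rho)=\sum_{E\in T}p_E\,E\rho E^\dagger$, whose complementary map is
\[
\cN_T^c(\rho)=\sum_{E,F\in T}\sqrt{p_Ep_F}\,\Tr(E\rho F^\dagger)\,\ket E\bra F .
\]
Up to transposition, this is the Hilbert--Schmidt Gram matrix of the operators $\sqrt{p_E}\,E\sqrt\rho$. Hence
\begin{equation}\label{eq:gram}
\rank\cN_T^c(\rho)=\dim\spn\{E\sqrt\rho:E\in T\},
\qquad\text{and so}\qquad
\rank\cN_T^c(\mathbb I/2^n)=|T| .
\end{equation}

\subsection{Representation Theory}\label{sec:rep}

For $\pi\in S_n$, let $U_\pi$ be the unitary that permutes the qubits according to $\pi$. The \emph{symmetric subspace} consists of the vectors fixed by every $U_\pi$, and $\Pi$ denotes its projector. An operator $K$ \emph{annihilates} it if $K\Pi=0$. The vectors $\ket{s_k}=\sum_{|x|=k}\ket x$, $0\le k\le n$, form a basis of this subspace, and $(\ket0+z\ket1)^{\otimes n}=\sum_kz^k\ket{s_k}$. Taking $z=0,\dots,n$ gives an invertible Vandermonde system. So there are unit vectors $\phi_0,\dots,\phi_n\in\C^2$ such that
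\begin{equation}\label{eq:powers}
\phi_0^{\otimes n},\dots,\phi_n^{\otimes n}\quad\text{span the symmetric subspace.}
\end{equation}

The rest of this section defines the Schur basis Kraus operators. We use three textbook facts.
\begin{enumerate}
\item \emph{Schur--Weyl duality} \cite{FH91}. We have $(\C^d)^{\otimes n}=\bigoplus_{\lambda\vdash_d n}S_\lambda\otimes V^d_\lambda$, where $\lambda$ runs over the Young diagrams with $n$ boxes and at most $d$ rows. The $S_\lambda$ are pairwise inequivalent irreducible representations of $S_n$ that do not depend on $d$. Permutations act on the first factors, and $M^{\otimes n}=\bigoplus_\lambda\mathbb I\otimes q^d_\lambda(M)$ acts on the second.
\item \emph{Weyl's formula} \cite{FH91}. We have $\dim V^4_\lambda=\prod_{1\le i<j\le4}\bigl(1+\frac{\lambda_i-\lambda_j}{j-i}\bigr)$. In particular, $\dim V^4_\lambda\le(n+1)^6$.
\item \emph{The Gelfand--Tsetlin basis consists of weight vectors} \cite[Theorem~2.3]{Mol06}. That is, $q^d_\lambda(D)$ is diagonal in this basis of $V_\lambda^d$ for every diagonal matrix $D$.
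\end{enumerate}

Identify $\cL$ with $(\C^4)^{\otimes n}$ through the basis $I,X,Y,Z$, which vectorizes to the Bell basis. Then $S_n$ acts by $K\mapsto U_\pi KU_\pi^\dagger$, and $\cL=\bigoplus_{\lambda\vdash_4n}\cL^\lambda$ with $\cL^\lambda=S_\lambda\otimes V^4_\lambda$. The \emph{Schur basis} of $\cL$ consists of the products of a Young--Yamanouchi basis vector of $S_\lambda$ with a Gelfand--Tsetlin basis vector of $V^4_\lambda$. Any other orthonormal basis of $S_\lambda$ would serve equally well below.

For $D=\mathrm{diag}(d_I,d_X,d_Y,d_Z)$, the map $D^{\otimes n}$ multiplies a string of type $w$ by $d_I^{w_I}d_X^{w_X}d_Y^{w_Y}d_Z^{w_Z}$, and different types give different monomials. A Schur basis element is an eigenvector of every $D^{\otimes n}$, by the third fact. Therefore
\begin{equation}\label{eq:type}
\text{each Schur basis element is a linear combination of strings of a single type.}
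\end{equation}

The Choi matrix of a Pauli channel is $J=\mathrm{diag}(p_I,p_X,p_Y,p_Z)$, so the Schur basis diagonalizes $J^{\otimes n}$. Multiplying each element by the square root of its eigenvalue gives the set $\mathsf{Schur}_n$ of \emph{Schur basis Kraus operators} of \cite{AKL}. For the depolarizing channel above these scalars are nonzero, so they affect neither spans nor annihilation.

\section{Counting Kraus Operators}\label{sec:count}

For a unit vector $\phi\in\C^2$, choose an orthonormal basis $\{\phi,\phi^\perp\}$ and form the corresponding product basis of $(\C^2)^{\otimes n}$. Let $W_t(\phi)$ be the span of the product vectors with at most $t$ factors equal to $\phi^\perp$. It has dimension $B(n,t)$. The group $S_n$ permutes these vectors in the same way for every $\phi$, so each $W_t(\phi)$ is a copy of one representation $W_t\subseteq(\C^2)^{\otimes n}$.

\begin{lemma}\label{lem:ball}
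The linear map $K\mapsto K\phi^{\otimes n}$ sends $\cL_t$ into $W_t(\phi)$ and commutes with the action of $S_n$.
\end{lemma}
\begin{proof}
A string of weight at most $t$ changes at most $t$ factors of $\phi^{\otimes n}$. Expanding those factors in the basis $\{\phi,\phi^\perp\}$ gives the first claim. The second is the identity $U_\pi KU_\pi^\dagger\phi^{\otimes n}=U_\pi K\phi^{\otimes n}$.
\end{proof}

\begin{theorem}\label{thm:count}
For every $n\ge1$ and $t\ge0$, the following hold.
\begin{enumerate}
\item[(a)] The space $\{K\Pi:K\in\cL_t\}$ has dimension at most $(n+1)B(n,t)$.
\item[(b)] If $K\in\cL_t\cap\cL^\lambda$ and $K\Pi\ne0$, then $S_\lambda$ occurs in $W_t$.
\item[(c)] At most $(n+1)^6B(n,t)$ Schur basis elements $K\in\cL_t$ satisfy $K\Pi\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:powers}, the linear map $K\Pi\mapsto(K\phi_0^{\otimes n},\dots,K\phi_n^{\otimes n})$ is injective. By Lemma~\ref{lem:ball}, its image lies in $\bigoplus_{i=0}^nW_t(\phi_i)$.

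(b) By \eqref{eq:powers}, $K\phi_i^{\otimes n}\ne0$ for some $i$. Lemma~\ref{lem:ball} thus gives a nonzero $S_n$-equivariant map from $\cL_t\cap\cL^\lambda$ to $W_t(\phi_i)$. The domain is an invariant subspace of $\cL^\lambda$, so it is a direct sum of copies of $S_\lambda$. The map is nonzero on one of these copies, and by Schur's lemma it is injective there.

(c) Let $\Lambda$ be the set of diagrams $\lambda$ for which $S_\lambda$ occurs in $W_t$. These representations are inequivalent, so $\sum_{\lambda\in\Lambda}\dim S_\lambda\le\dim W_t=B(n,t)$. By (b), the number of elements in question is at most
\[
\sum_{\lambda\in\Lambda}\dim S_\lambda\cdot\dim V^4_\lambda\le(n+1)^6B(n,t).\qedhere
\]
\end{proof}

The case $t=n$ gives the annihilation theorem of \cite{AKL}.

\begin{corollary}[Theorem 5.3 of \cite{AKL}]\label{cor:tworows}
Let $J$ be the Choi matrix of a qubit Pauli channel, and let $P=I^{\mathrm{out}}\otimes\Pi^{\mathrm{in}}$. Then $J^{\otimes n}=\bigoplus_{\lambda\vdash_4n}\mathbb I\otimes q^4_\lambda(J)$ is diagonal in the Schur basis, and
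\[
PJ^{\otimes n}P=\bigoplus_{\lambda\vdash_2n}P\bigl(\mathbb I\otimes q^4_\lambda(J)\bigr)P .
\]
\end{corollary}
\begin{proof}
The first claim was shown in Section~\ref{sec:rep}. Since $\Pi^{\mathsf T}=\Pi$, the projector $P$ acts on $\cL$ as $K\mapsto K\Pi$. It commutes with $S_n$, so it preserves each $\cL^\lambda$. Only diagrams with at most two rows occur in $W_n=(\C^2)^{\otimes n}$. By Theorem~\ref{thm:count}(b), $P$ vanishes on all other $\cL^\lambda$.
\end{proof}

\section{Degeneracy}

It remains to compare the size of a Hamming ball with the number of typical errors. We use the standard Chernoff estimate in the following form.

\begin{lemma}\label{lem:binomial}
If $0<q\le1/4$, then $B(n,3qn)\le(1-2q)^n\,2^{nH_q}$.
\end{lemma}
\begin{proof}
Since $q\le1-3q$, the quantity $(1-3q)^{n-j}q^j$ is nonincreasing in the real variable $j$. At $j=3qn$ it equals $2^{-nH_q}$. Hence
\[
B(n,3qn)\,2^{-nH_q}\le\sum_{j=0}^n\binom nj(1-3q)^{n-j}q^j=(1-2q)^n.\qedhere
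\]
\end{proof}

Part (b) of the next theorem is Theorem~5.4 of \cite{AKL}, with the factor $O(n^2)$ removed.

\begin{theorem}\label{thm:main}
Fix $0<p<1/4$ and $\delta>0$, and let $T=T^n_\delta$ and $t=(3p+\delta)n$. For each $n$ there is a set $S\subseteq\mathsf{Schur}_n$ with $\spn S=\spn T$ for which the following hold. Here $m$ is the number of elements of $S$ that do not annihilate the symmetric subspace, and $\rho$ is any state supported on that subspace.
\begin{enumerate}
\item[(a)] For every $n$, we have $m\le(n+1)^6B(n,t)$ and $\rank\cN^c_T(\rho)\le(n+1)B(n,t)$.
\item[(b)] There is a constant $c=c(p,\delta)>0$ such that, for all sufficiently large $n$,
\[
\max\bigl\{m,\ \rank\cN^c_T(\rho)\bigr\}\le(1-2p)^n\,2^{n(H_p+c\delta)}
\qquad\text{and}\qquad
2^{n(H_p+c\delta)}\le\rank\cN^c_T(\mathbb I/2^n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The space $\cL$ is the direct sum, over types, of the spans of the strings of each type. By \eqref{eq:type}, the Schur basis splits into bases of these summands. Let $S$ consist of the elements of $\mathsf{Schur}_n$ whose type is typical. Then $\spn S=\spn T\subseteq\cL_t$.

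(a) The bound on $m$ is Theorem~\ref{thm:count}(c). Since $E\sqrt\rho=(E\Pi)\sqrt\rho$, the bound on the rank follows from \eqref{eq:gram} and Theorem~\ref{thm:count}(a).

(b) Put $q=\min\{p+\delta/3,\,1/4\}$, so that $q>p$. We claim that
\begin{equation}\label{eq:compare}
B(n,t)\le(1-2q)^n\,2^{nH_q}
\qquad\text{and}\qquad
|T|\ge2^{nH_q-o(n)} .
\end{equation}
If $q<1/4$, then $t=3qn$ and the first inequality is Lemma~\ref{lem:binomial}. If $q=1/4$, it reads $B(n,t)\le2^n$. For the second inequality, let $k=\lfloor qn\rfloor$. For large $n$ we have $p\le k/n\le p+\delta/3$, so the type $(n-3k,k,k,k)$ is typical. By Stirling's formula, there are $n!/\bigl((n-3k)!\,(k!)^3\bigr)=2^{nH_q-o(n)}$ strings of this type.

The derivative of $x\mapsto H_x$ is $3\log\frac{1-3x}{x}$, which is positive on $(0,1/4)$. Thus $H_q>H_p$, and we can choose $c>0$ with
\[
H_q-\log\frac{1-2p}{1-2q}<H_p+c\delta<H_q .
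\]
Both inequalities are strict, so for large $n$ the estimates \eqref{eq:compare} give
\[
(n+1)^6B(n,t)\le(1-2p)^n\,2^{n(H_p+c\delta)}
\qquad\text{and}\qquad
2^{n(H_p+c\delta)}\le|T| .
\]
Part (a) and \eqref{eq:gram} complete the proof.
\end{proof}

By concavity, $H_q-H_p\le\delta\log\frac{1-3p}{p}$. Hence $c<\log\frac{1-3p}{p}$, and the upper bounds in (b) also hold with this larger constant, which does not depend on $\delta$.

\appendix

\section{Sharpness}\label{app:sharp}

Let $h$ denote the binary entropy function.

\begin{proposition}
Fix $p,\delta>0$ with $3p+\delta\le1/2$. In the setting of Theorem~\ref{thm:main}, both $m$ and $\max_\rho\rank\cN^c_T(\rho)$ are $2^{nh(3p+\delta)+o(n)}$.
\end{proposition}
\begin{proof}
Since $t\le n/2$, we have $B(n,t)\le(n+1)\binom n{\lfloor t\rfloor}$. The upper bounds then follow from Theorem~\ref{thm:main}(a) and Stirling's formula.

For the lower bounds, let $k=\lfloor(p+\delta/3)n\rfloor$, so that the type $(n-3k,k,k,k)$ is typical for large $n$. For each set $A$ of $3k$ qubits, choose a string $E_A$ of this type that acts nontrivially exactly on $A$. Let $\phi$ be a unit vector that is not an eigenvector of $X$, $Y$ or $Z$. Let $v_A$ be the product vector with $\phi^\perp$ on $A$ and $\phi$ elsewhere. For $|A|=|A'|=3k$, the inner product of $v_{A'}$ with $E_A\phi^{\otimes n}$ is nonzero exactly when $A=A'$. The vectors $E_A\phi^{\otimes n}$ are therefore linearly independent. If $\rho$ is the projector onto $\phi^{\otimes n}$, then \eqref{eq:gram} gives
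\[
\rank\cN^c_T(\rho)\ge\binom n{3k}=2^{nh(3p+\delta)-o(n)} .
\]
Finally, $m\ge\rank\cN^c_T(\rho)$ by \eqref{eq:gram}, because $\spn S=\spn T$ and at most $m$ elements $K\in S$ have $K\sqrt\rho\ne0$.
\end{proof}

Theorem~5.4 of \cite{AKL} is stated without a range for $p$. Its proof assumes $p<0.2$, and its definition of typicality requires full support, that is, $0<p<1/3$. The next proposition shows that Theorem~\ref{thm:main} covers every such $p$ for which the statement is true.

\begin{proposition}
If $1/4\le p<1/3$ and $\delta>0$, then the conclusion of Theorem~\ref{thm:main}(b) fails, even with an extra factor $O(n^2)$ in the upper bound.
\end{proposition}
\begin{proof}
If $p=1/4$, then $H_p=2$, and $|T|\le4^n<2^{n(H_p+c\delta)}$ for every $c>0$.

If $p>1/4$, take $\rho=\ket{0^n}\bra{0^n}$. Every Pauli string sends $\ket{0^n}$ to a computational basis vector up to a phase, and each basis vector arises from exactly $2^n$ strings. By \eqref{eq:gram}, $\rank\cN^c_T(\rho)\ge2^{-n}|T|$. The two inequalities in (b) would bound this rank by $O(n^2)(1-2p)^n|T|$. This is impossible for large $n$, since $T$ is then nonempty and $1-2p<1/2$.
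\end{proof}

\end{document}
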